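# A SHORT PROOF OF THE KARLSEN–TJØSTHEIM LIMIT THEOREM FOR NULL RECURRENT TIME SERIES

Claude

*Autonomous unpublished manuscript*

Karlsen and Tjøstheim (2001) proved a functional limit theorem for bandwidth-dependent sums over a Harris recurrent Markov chain with a one-step minorization. Besides moment and bandwidth conditions, it requires the recurrence time to have a finite mean or a regularly varying tail of index $-\beta$, $0<\beta<1$. We give a short proof under a subset of their conditions. The main difficulty is the dependence between the block sums and the number of regenerations. It is removed by observing that deletion of one block changes that number by at most two in mean absolute value. Since this holds for every recurrence time distribution, we also obtain their asymptotic normality theorem for the kernel estimator of a conditional mean without the tail condition. Their local regularity conditions are kept, and the product of the bandwidth and the number of regenerations must tend to infinity in probability.

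*AMS 2020 subject classifications.* Primary 60F17, 62G08; secondary 60J05, 60K05, 62M10.

*Key words and phrases.* Null recurrent Markov chain, split chain, asymptotic independence, random normalization, kernel estimator.

## 1. Introduction

The paper of Karlsen and Tjøstheim (2001), henceforth KT, underlies much of the later work on estimation in null recurrent time series [see, e.g., Karlsen, Myklebust and Tjøstheim (2007) and Li, Tjøstheim and Gao (2016)]. Its central result is Theorem 4.1, according to which sums depending on a bandwidth converge to a Brownian motion run on an independent Mittag-Leffler clock. Its principal application is Theorem 5.4, on the asymptotic normality of the Nadaraya–Watson estimator. Our purpose is to give short proofs of both.

The hard part is the independence of the clock. For a fixed function this is an old problem; see Kesten (1962), Kasahara (1984) and Chen (2000). KT follow Kasahara. The block sums and the regeneration times are shown to converge to a Brownian motion and a stable subordinator, these limits are shown to be independent, and the subordinator is inverted in the Skorokhod space. This is also the route of Höpfner and Löcherbach (2003) in continuous time, and of Fernández (2024) in a recent proof of the randomly normalized central limit theorem of Athreya and Roy (2015). Csáki and Földes (2000) obtain independence by strong approximation instead. Both methods use assumptions on the tail of the recurrence time.

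We replace this step by a covariance inequality, valid for each sample size and for an arbitrary recurrence time distribution. Its proof consists of a telescoping sum, Hölder's inequality and a three-line lemma on the deletion of a block. Dependence between neighboring block sums costs nothing extra. No independence theorem for Lévy processes and no inversion in the Skorokhod space are needed. The tail condition serves only to identify the marginal law of the clock.

For the kernel estimator that law is irrelevant, so the tail condition can be dropped. Guerre (2004) obtained random rates of convergence for recurrent chains, but we are not aware of an earlier normal limit in the generality of our Theorem 5.1. We also avoid the covariance formulas and multinomial expansions of Lemmas 5.1 and 5.2 of KT.

Several ingredients are borrowed. The block decomposition is that of KT. The telescoping sum is familiar from proofs of the Efron–Stein inequality; compare the covariance identity in Chatterjee (2008). The martingale approximation is due to Gordin (1969). What we believe to be new is the use of block deletion to decouple the clock. No result of KT enters the proofs, and we do not revisit their theorems on strong consistency and density estimation.

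Section 2 explains the idea. The functional limit theorem is proved in Sections 3 and 4. Section 5 treats the estimator, and Section 6 gives an example in which the tail condition fails. Three textbook theorems that we use are stated in the Appendix.

## 2. The idea of the proof

A recurrent chain can be cut into independent blocks. Suppose that the number $T(n)$ of blocks completed by time $n$ is of order $u$. Let $F$ be a smooth function of $T(n)/u$, and let $G$ be a smooth function of a normalized sum over about $u$ blocks. We want $F$ and $G$ to be nearly uncorrelated.

Their covariance is a sum over the blocks, each contributing the product of its effects on $F$ and on $G$. The effect of one block on $G$ is of order $u^{-1/2}$. Its effect on $T(n)$ looks harder to control, since one block may occupy most of the observation period. However, deleting the block does not alter the law of $T(n)$, and it cannot lower $T(n)$ by more than one. The mean increase equals the mean decrease, so it too is at most one. The mean effect on $F$ is therefore of order $u^{-1}$, which suggests a covariance of order $u\cdot u^{-1}\cdot u^{-1/2}$. Lemma 3.2 is the rigorous version for unbounded block sums.

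## 3. Regeneration

### 3.1. *The split chain and its blocks*

Throughout, $\{X_t,t\ge0\}$ is a $\phi$-irreducible Harris recurrent chain on a countably generated space $(E,\mathscr E)$, with an arbitrary initial law. As in KT, its transition probability satisfies

$$P(y,A)\ge s(y)\nu(A),\tag{3.1}$$

where $\nu$ is a probability measure, $0\le s\le1$ and $\int s\,d\phi>0$.

We use the splitting construction [Nummelin (1984), Chapters 4 and 5]. It adjoins variables $Y_t\in\{0,1\}$, with $\mathbf P_y(Y_0=1)=s(y)$, so that the following hold.

(i) Given $\mathscr G_t=\sigma(X_0,\dots,X_t,Y_0,\dots,Y_{t-1})$, the process $\{(X_{t+j},Y_{t+j}),j\ge0\}$ has law $\mathbf P_{X_t}$.

(ii) The times $\tau_0<\tau_1<\cdots$ at which $Y_t=1$ are a.s. finite from every starting point. With $\tau_{-1}=-1$, the blocks $\zeta_k=(X_{\tau_{k-1}+1},\dots,X_{\tau_k})$, $k\ge0$, are independent. For $k\ge1$ each has the law of $\zeta_0$ under $\mathbf P_\nu$.

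(iii) The measure $\pi_s(A)=\mathbf E_\nu\sum_{t=0}^{\tau_0}1_A(X_t)$ is, up to a factor, the unique $\sigma$-finite invariant measure.

Put $\ell_k=\tau_k-\tau_{k-1}$ and $T(t)=\#\{k\ge1:\tau_k\le t\}$ for real $t\ge0$. For a measurable $g:E^r\to\mathbb R$ let

$$S_n(g)=\sum_{j=0}^ng(X_j,\dots,X_{j+r-1}),\qquad U_k(g)=\sum_{j=\tau_{k-1}+1}^{\tau_k}g(X_j,\dots,X_{j+r-1}).$$

For $k\ge1$, $U_k(g)$ is a fixed function of $\zeta_k,\dots,\zeta_{k+r-1}$. When the moments exist, write $\mu(g)=\mathbf EU_1(g)$ and

$$\bar\sigma^2(g)=\operatorname{Var}U_1(g)+2\sum_{k=2}^r\operatorname{Cov}(U_1(g),U_k(g))=\lim_{N\to\infty}\frac1N\operatorname{Var}\sum_{k=1}^NU_k(g).\tag{3.2}$$

The last expression shows that $\bar\sigma$ is a seminorm. We write $[z]$ for the integer part, $\|\cdot\|_q$ for the $L^q$ norm and $B$ for standard Brownian motion. The symbol $\Rightarrow$ denotes weak convergence, which for processes is in the Skorokhod space on $[0,\infty)$.

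### 3.2. *Deleting a block*

For $k\ge1$, let $T^{(k)}(t)$ be the count $T(t)$ computed from the sequence $\zeta_0,\dots,\zeta_{k-1},\zeta_{k+1},\dots$.

**LEMMA 3.1.** *For all $k\ge1$ and $t\ge0$, $\ \mathbf E|T(t)-T^{(k)}(t)|\le2$.*

PROOF. The two counts are bounded by $t$ and have the same law, so their difference has mean zero. Every block other than $\zeta_k$ that was completed by time $t$ is still completed by time $t$ after the deletion. Thus $T(t)-T^{(k)}(t)\le1$, and

$$\mathbf E|T(t)-T^{(k)}(t)|=2\,\mathbf E\{T(t)-T^{(k)}(t)\}^+\le2.\qquad\square$$

**LEMMA 3.2.** *Let $W_k=w(\zeta_k,\dots,\zeta_{k+r-1})$, $k\ge1$, belong to $L^q$, where $1<q<\infty$. Let $u\ge1$ and $Q(t)=\sum_{1\le k\le ut}W_k$. Let $f_1,f_2:\mathbb R^d\to[-1,1]$ be $1$-Lipschitz for the maximum norm, and put*

$$F=f_1\big(T(t_1)/u,\dots,T(t_d)/u\big),\qquad G=f_2\big(Q(a_1),\dots,Q(a_d)\big),$$

*where $t_i\ge0$ and $0\le a_i\le a$. Then*

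$$|\operatorname{Cov}(F,G)|\le4dr(a+r)\,\{u\,\mathbf E|W_1|^q\}^{1/q}.\tag{3.3}$$

PROOF. The variable $G$ is a function of $\zeta_1,\dots,\zeta_N$, where $N=[ua]+r\le(a+r)u$. Let $\{\zeta_k'\}$ be an independent copy of the blocks. Let $G_k$ be $G$ with $\zeta_1,\dots,\zeta_k$ replaced by $\zeta'_1,\dots,\zeta'_k$. Then $G_0=G$, while $G_N$ has the law of $G$ and is independent of $F$.

Let $F^{(k)}$ be $F$ with $T$ replaced by $T^{(k)}$. Interchanging $\zeta_k$ and $\zeta_k'$ preserves the joint law of all the blocks, fixes $F^{(k)}$ and changes the sign of $G_{k-1}-G_k$. Hence $\mathbf E\{F^{(k)}(G_{k-1}-G_k)\}=0$, and

$$\operatorname{Cov}(F,G)=\mathbf E\{F(G_0-G_N)\}=\sum_{k=1}^N\mathbf E\{(F-F^{(k)})(G_{k-1}-G_k)\}.\tag{3.4}$$

A block enters at most $r$ of the summands $W_j$, so $\|G_{k-1}-G_k\|_q\le2r\|W_1\|_q$. Moreover, $|F-F^{(k)}|\le2$, and $\mathbf E|F-F^{(k)}|\le2d/u$ by Lemma 3.1. With $1/q+1/q'=1$ this gives

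$$\|F-F^{(k)}\|_{q'}\le2(d/u)^{1/q'}\le2d\,u^{1/q-1}.$$

Now apply Hölder's inequality to each term of (3.4). $\square$

### 3.3. *The law of the clock*

The tail condition, (3.16) in KT, is

$$\mathbf P(\ell_1>n)\sim\frac1{\Gamma(1-\beta)u(n)},\qquad u(z)=z^\beta L(z),\tag{3.5}$$

with $0<\beta<1$ and $L$ slowly varying. Let $\Lambda_\beta$ be the stable subordinator with $\mathbf Ee^{-\lambda\Lambda_\beta(a)}=e^{-a\lambda^\beta}$. It is strictly increasing, and $\Lambda_\beta(a)$ has a continuous law for $a>0$. The Mittag-Leffler process $M_\beta(t)=\inf\{a:\Lambda_\beta(a)>t\}$ is continuous, and $0<M_\beta(1)<\infty$ a.s.

In the positive recurrent case, where $\mathbf E\ell_1<\infty$, we put $\beta=1$, $u(n)=n/\mathbf E\ell_1$ and $M_1(t)=t$. (KT write $u(n)=n$ here; the factor $1/\mathbf E\ell_1$ is needed for the limiting clock to have unit speed.)

The next lemma is classical [Feller (1949), Bingham (1971)]. We include its proof.

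**LEMMA 3.3.** *Under* (3.5) *or positive recurrence, $T(n\,\cdot)/u(n)\Rightarrow M_\beta$.*

PROOF. By Theorem A.2 only the finite-dimensional laws need be considered. In the positive recurrent case the strong law suffices. Under (3.5), Theorem A.3 gives

$$\big(\mathbf Ee^{-\lambda\ell_1/n}\big)^{u(n)a}\to e^{-a\lambda^\beta},\qquad a,\lambda>0.$$

Since the $\ell_k$, $k\ge1$, are i.i.d. and $\tau_0/n\to0$, the finite-dimensional laws of $a\mapsto\tau_{[u(n)a]+1}/n$ converge to those of $\Lambda_\beta$. For $a>0$,

$$\{T(nt)/u(n)\le a\}=\{\tau_{[u(n)a]+1}/n>t\},\qquad\{M_\beta(t)\le a\}=\{\Lambda_\beta(a)\ge t\}.$$

As $\Lambda_\beta(a)$ has no atoms, the joint distribution functions converge. $\square$

## 4. The functional limit theorem

It is convenient to absorb the bandwidth and the normalization into the function. Fix $r$, let $g_n:E^r\to\mathbb R$ be measurable and let $u_n\to\infty$. Define

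$$T_n(t)=\frac{T(nt)}{u_n},\qquad\Delta_n(t)=S_{[nt]}(g_n)-\mu(g_n)T(nt),\qquad Q_n(t)=\sum_{1\le k\le u_nt}W_k,$$

where $W_k=U_k(g_n)-\mu(g_n)$. We use the following conditions, with fixed $q\ge4$ and $\sigma\ge0$.

$C_1$. $\ u_n\bar\sigma^2(g_n)\to\sigma^2$.

$C_2$. $\ u_n\mathbf E|U_1(g)-\mu(g)|^q\to0$, both for $g=g_n$ and for $g=|g_n|$.

$C_3$. $\ \mu(|g_n|)\to0$ and $U_0(|g_n|)=o_P(1)$.

**PROPOSITION 4.1.** *Assume $C_1$–$C_3$.*

(a) *$Q_n\Rightarrow\sigma B$.*

(b) *If $T_n(b)=O_P(1)$, then $\sup_{t\le b}|\Delta_n(t)-Q_n(T_n(t))|=o_P(1)$.*

(c) *Let $Z_n$ be either the process $T_n$ or the variable $T_n(1)$. Suppose that $Z_n\Rightarrow Z$ along a subsequence, where in the first case $Z$ has continuous paths. Then $(Q_n,Z_n)\Rightarrow(\sigma B,Z)$ along that subsequence, with $B$ and $Z$ independent.*

PROOF. If $V_1,V_2,\dots$ are identically distributed for each $n$, then bounding a maximum by a sum shows that, for every $a>0$,

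$$u_n\mathbf E|V_1|^q\to0\quad\text{implies}\quad\mathbf E\max_{k\le u_na+1}|V_k|^q\to0.\tag{4.1}$$

*Part* (a). Let $\mathscr F_k=\sigma(\zeta_0,\dots,\zeta_{k+r-1})$ and

$$R_k=\sum_{j=1}^{r-1}\mathbf E(W_{k+j}\mid\mathscr F_k),\qquad D_k=W_k+R_k-R_{k-1}.$$

The $R_k$, $k\ge0$, are identically distributed, and $D_k$ is a fixed function of $\zeta_k,\dots,\zeta_{k+r-1}$. Both have $L^q$ norm at most $2r\|W_1\|_q$. The $D_k$ are martingale differences, because $\mathbf E(D_k\mid\mathscr F_{k-1})=\mathbf E(W_{k+r-1}\mid\mathscr F_{k-1})=0$. Also

$$\sum_{k=1}^NW_k=\sum_{k=1}^ND_k+R_0-R_N.\tag{4.2}$$

Letting $N\to\infty$ for fixed $n$, we see from (3.2) and (4.2) that $\mathbf ED_1^2=\bar\sigma^2(g_n)$. Thus $u_n\mathbf ED_1^2\to\sigma^2$ and $u_n\mathbf E|D_1|^q\to0$. Since $D_1^4\le\varepsilon^2D_1^2+\varepsilon^{4-q}|D_1|^q$ for every $\varepsilon>0$, we also have $u_n\mathbf ED_1^4\to0$. By $(r-1)$-dependence,

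$$\operatorname{Var}\sum_{k\le u_nt}D_k^2\le(2r-1)\,t\,u_n\mathbf ED_1^4\to0,$$

so $\sum_{k\le u_nt}D_k^2\to\sigma^2t$ in probability. By (4.1), the maxima of $|D_k|$ and $|R_k|$ over $k\le u_nt$ tend to zero in $L^q$. Theorem A.1 and (4.2) give (a).

*Part* (b). The difference consists of terms from block $0$ and block $T(nt)+1$. On the event $\{T_n(b)\le a\}$ the supremum is therefore at most

$$U_0(|g_n|)+\mu(|g_n|)+\max_{1\le k\le u_na+1}\big|U_k(|g_n|)-\mu(|g_n|)\big|.$$

This is $o_P(1)$ by $C_2$, $C_3$ and (4.1). Let $a\to\infty$.

*Part* (c). The pairs are tight, since both coordinates converge. Consider any limit point. Evaluation at a fixed time is continuous at continuous paths, and the right-hand side of (3.3) tends to zero by $C_2$. Hence a bounded Lipschitz function of finitely many values of the first coordinate is uncorrelated with any such function of the second. These functions determine the laws, so the coordinates are independent. $\square$

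We turn to a family $g_h:E^r\to\mathbb R$ and bandwidths $h=h_n>0$. The conditions below carry the labels of KT. They are to hold for all large $n$, for some constant $c$, some $m\ge2$ and some $v\in\{0,1\}$.

$A_2$. $\ h\mu(|g_h|)\le c$ and $h\bar\sigma^2(g_h)\ge1/c$.

$A_3$. $\ \mathbf E|U_1(g)-\mu(g)|^{2m}\le ch^{-2m+v}$, both for $g=g_h$ and for $g=|g_h|$.

$A_4$. $\ h^{-1}=o(n^{\beta\delta-\varepsilon})$ for some $\varepsilon>0$, where $\delta=(m-1)/(m-v)$.

$A_5$. $\ hU_0(|g_h|)=O_P(1)$.

Condition $A_0$ of KT is contained in these. Their conditions $A_1$ and $A_2$(iii) are not needed. They impose $A_5$ whenever $hu(n)\to\infty$, which we shall see follows from $A_4$. The next theorem therefore contains Theorem 4.1 of KT.

**THEOREM 4.1.** *Assume* (3.5) *or positive recurrence, and assume $A_2$–$A_5$. Put*

$$\Delta_n(t)=\frac{S_{[nt]}(g_{h_n})-\mu(g_{h_n})T(nt)}{u(n)^{1/2}\,\bar\sigma(g_{h_n})},\qquad T_n(t)=\frac{T(nt)}{u(n)}.$$

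*Then, in $D([0,\infty),\mathbb R^2)$,*

$$(\Delta_n,T_n)\Rightarrow(B\circ M_\beta,M_\beta),\qquad B\text{ and }M_\beta\text{ independent}.$$

PROOF. Take $u_n=u(n)$, $q=2m$ and $g_n=b_ng_h$, where $b_n=u_n^{-1/2}/\bar\sigma(g_h)\le(ch/u_n)^{1/2}$. Then $C_1$ holds with $\sigma=1$. By $A_4$ and slow variation, $u_n^{m-1}h^{m-v}\to\infty$, and hence also $u_nh\to\infty$. By $A_3$, both quantities in $C_2$ are

$$O\big(u_n(h/u_n)^mh^{-2m+v}\big)=O\big(u_n^{1-m}h^{v-m}\big)=o(1).$$

By $A_2$ and $A_5$, the quantities in $C_3$ are $O((u_nh)^{-1/2})$ and $O_P((u_nh)^{-1/2})$. So Proposition 4.1 applies.

Lemma 3.3 and part (c) give $(Q_n,T_n)\Rightarrow(B,M_\beta)$ with independent coordinates. Skorokhod convergence to a continuous path is locally uniform. The continuous mapping theorem therefore yields $(Q_n\circ T_n,T_n)\Rightarrow(B\circ M_\beta,M_\beta)$. By part (b), $Q_n\circ T_n$ may be replaced by $\Delta_n$. $\square$

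## 5. The kernel estimator of a conditional mean

No tail condition is assumed in this section unless it is mentioned. We use the scale

$$u_n=n/\mathbf E(\ell_1\wedge n),$$

which tends to infinity by dominated convergence. The first assertion of the next lemma is known [cf. Erickson (1973) and Chen (1999)].

**LEMMA 5.1.** *With this $u_n$, both $T_n(1)$ and $1/T_n(1)$ are $O_P(1)$. If $C_1$–$C_3$ hold, then $\Delta_n(1)/T_n(1)^{1/2}\Rightarrow\mathscr N(0,\sigma^2)$.*

PROOF. We have $\sum_{k\ge1}(\ell_k\wedge n)1(\tau_{k-1}\le n)\le2n$, since the terms before the last nonzero one add up to at most $n$. As $\ell_k$ is independent of $\tau_{k-1}$, taking expectations gives $\mathbf ET(n)\le2u_n$. In the other direction, Markov's inequality gives

$$\mathbf P(T(n)<k)\le\mathbf P(\tau_0>n/2)+\mathbf P\Big(\sum_{j=1}^k(\ell_j\wedge n)>n/2\Big)\le\mathbf P(\tau_0>n/2)+\frac{2k}{u_n}.$$

This proves the first assertion. Every subsequence thus has a further subsequence along which $T_n(1)\Rightarrow Z$, with $0<Z<\infty$. Along it, by Proposition 4.1, the ratio converges weakly to $\sigma B(Z)/Z^{1/2}$, with $B$ independent of $Z$. This variable is $\mathscr N(0,\sigma^2)$ whatever the law of $Z$. $\square$

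Call $C\in\mathscr E$ small if $P^j(y,\cdot)\ge\lambda$ for all $y\in C$, for some $j\ge1$ and some nonzero measure $\lambda$. We need one moment bound, which we prove by an induction of the kind used in Khas'minskii's lemma.

**LEMMA 5.2.** *Let $C$ be small, and let $\eta:E\to[1,\infty)$ be measurable with $b=\sup_CP(\eta^4)<\infty$. For measurable $A\subseteq C$ put $\gamma_A(y,z)=1_A(y)\eta(z)$. There is a constant $c$, independent of $A$, such that*

$$\mathbf EU_1(\gamma_A)^j\le c\,\pi_s(A)<\infty,\qquad j=1,2,3,4.$$

PROOF. Since $C$ is small and $\tau_0$ is finite from every starting point, there are $N$ and $\delta>0$ with $\mathbf P_y(\tau_0<N)\ge\delta$ for all $y\in C$. The Markov property at visits number $1,N+1,2N+1,\dots$ to $C$ gives $\mathbf P_y\{U_0(1_C)>iN\}\le(1-\delta)^i$ for all $y\in E$. Hence $\sup_y\mathbf E_yU_0(1_C)\le N/\delta$, and in particular $\pi_s(C)<\infty$.

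Put $a_t=1(t\le\tau_0)\gamma_A(X_t,X_{t+1})$ and $V_t=\sum_{i\ge t}a_i$. Let $c_j$ be the supremum of $\mathbf E_yV_0^j$ over $y$ and $A$, with $c_0=1$. Then

$$V_0^j=\sum_{t\ge0}(V_t^j-V_{t+1}^j)=\sum_{t\ge0}\sum_{i=1}^j\binom ji a_t^iV_{t+1}^{j-i}.$$

Here $a_t$ is $\mathscr G_{t+1}$-measurable, and for $1\le i\le j\le4$,

$$\mathbf E(V_{t+1}^{j-i}\mid\mathscr G_{t+1})\le c_{j-i},\qquad\mathbf E(a_t^i\mid\mathscr G_t)\le b\,1(t\le\tau_0)1_A(X_t).$$

Consequently,

$$\mathbf E_yV_0^j\le2^jb\,\Big(\max_{i<j}c_i\Big)\mathbf E_yU_0(1_A).$$

By induction $c_1,\dots,c_4$ are finite. Integration with respect to $\nu(dy)$ completes the proof. $\square$

Now let $E\subseteq\mathbb R$ and fix $x\in E$. For a kernel $K$, write $k_h(y)=K((y-x)/h)$ and $N_h=\{y\in E:k_h(y)\ne0\}$. For a measurable $\xi:E\to\mathbb R^d$, let $P\xi(y)$ and $V\xi(y)$ be the mean and covariance matrix of $\xi(X_1)$ given $X_0=y$. The estimator and its centering are

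$$\widehat P\xi(x)=\frac{\sum_{t=0}^nk_h(X_t)\xi(X_{t+1})}{S_n(k_h)},\qquad\theta_h=\frac{\pi_s(k_hP\xi)}{\pi_s(k_h)}.$$

In the notation of KT, $S_n(k_h)=h\sum_tK_{x,h}(X_t)$ and $\theta_h=P\xi(x)+a_h$. Our conditions are as follows.

$H_1$. $K$ is nonnegative and bounded, has compact support and has integral one.

$H_2$. Some small set contains $N_h$ for all sufficiently small $h$.

$H_3$. $\pi_s$ has a Lebesgue density $p_s$ that is continuous and positive at $x$.

$H_4$. $P\xi$ and $V\xi$ are continuous at $x$, and $P\|\xi\|^4$ is bounded near $x$.

These are implied by the hypotheses of Theorem 5.4 of KT. In particular, $H_2$ follows from their condition $B_2$, in which the small set $\mathscr N_x$ is taken to be a neighborhood of $x$. The last assertion of the next theorem recovers their bandwidth conditions, and with them their result.

**THEOREM 5.1.** *Assume $H_1$–$H_4$, $h_n\to0$ and $h_nT(n)\to\infty$ in probability. Then*

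$$S_n(k_{h_n})^{1/2}\{\widehat P\xi(x)-\theta_{h_n}\}\Rightarrow\mathscr N\Big(0,\ V\xi(x)\int K^2(w)\,dw\Big).\tag{5.1}$$

*Suppose also that $\int wK(w)\,dw=0$, that $p_s$ and $P\xi$ have bounded second derivatives near $x$, and that $h_n^5T(n)\to0$ in probability. Then $\theta_{h_n}$ may be replaced by $P\xi(x)$.*

*Under* (3.5) *or positive recurrence, the two conditions involving $T(n)$ follow, respectively, from $h_n^{-1}=o(n^{\beta-\varepsilon})$ and $h_n=o(n^{-\beta/5-\varepsilon})$ for some $\varepsilon>0$.*

PROOF. By the Cramér–Wold device we may take $d=1$. Write $h=h_n$. By Lemma 5.1, $u_nh\to\infty$.

*Part 1. Moments.* Let $\eta=1+|\xi|$, and intersect the small set in $H_2$ with a neighborhood of $x$ on which $P(\eta^4)$ is bounded. Suppose that $\gamma$, which may depend on $h$, satisfies $|\gamma(y,z)|\le c1_{N_h}(y)\eta(z)$ with $c$ fixed. Since $\pi_s(N_h)=O(h)$, Lemma 5.2 gives

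$$\mathbf EU_1(|\gamma|)^j=O(h),\qquad j=1,2,3,4.\tag{5.2}$$

Also $U_0(|\gamma|)\le c\sum_{t\le\tau_0}\eta(X_{t+1})$, a finite variable not depending on $n$. It follows that $C_2$, with $q=4$, and $C_3$ hold both for $g_n=(u_nh)^{-1/2}\gamma$ and for $g_n=(u_nh)^{-1}\gamma$.

*Part 2. The denominator.* Take $g_n=(u_nh)^{-1}k_h$. Its block sums are independent, so (5.2) gives $u_n\bar\sigma^2(g_n)=O(1/(u_nh))$. Lemma 5.1 with $\sigma=0$ shows that $\Delta_n(1)/T_n(1)=o_P(1)$. In other words,

$$\frac{S_n(k_h)}{hT(n)}=\frac{\pi_s(k_h)}h+o_P(1)=p_s(x)+o_P(1).\tag{5.3}$$

In particular, the estimator is defined with probability tending to one.

*Part 3. The numerator.* The left-hand side of (5.1) is $S_n(\gamma)/S_n(k_h)^{1/2}$, where $\gamma(y,z)=k_h(y)\{\xi(z)-\theta_h\}$. The definition of $\theta_h$ gives $\mu(\gamma)=0$. Write $\gamma=\gamma'+\gamma''$, with

$$\gamma'(y,z)=k_h(y)\{\xi(z)-P\xi(y)\},\qquad\gamma''(y)=k_h(y)\{P\xi(y)-\theta_h\},$$

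both taken to be zero for $y\notin N_h$. Since $\theta_h$ is an average of $P\xi$ over $N_h$, we have $\theta_h\to P\xi(x)$ and $|\gamma''|\le o(1)k_h$ uniformly. The block sums of $\gamma''$ are independent, so $\bar\sigma(\gamma'')=o(h^{1/2})$ by (5.2).

The event $\{\tau_{k-1}<t\le\tau_k\}$ belongs to $\mathscr G_t$, and $\mathbf E\{\gamma'(X_t,X_{t+1})\mid\mathscr G_t\}=0$. Hence the variables $1(\tau_{k-1}<t\le\tau_k)\gamma'(X_t,X_{t+1})$, indexed by $(k,t)$, are centered and orthogonal. For each $k\ge1$ their second moments add up to $\pi_s(k_h^2V\xi)<\infty$. Thus the $U_k(\gamma')$ are uncorrelated and

$$\bar\sigma^2(\gamma')=\pi_s(k_h^2V\xi)=h\{\sigma^2+o(1)\},\qquad\sigma^2=p_s(x)V\xi(x)\int K^2(w)\,dw.$$

Because $\bar\sigma$ is a seminorm, $\bar\sigma^2(\gamma)/h\to\sigma^2$. This is $C_1$ for $g_n=(u_nh)^{-1/2}\gamma$. Lemma 5.1 now gives $S_n(\gamma)/\{hT(n)\}^{1/2}\Rightarrow\mathscr N(0,\sigma^2)$, and (5.1) follows from (5.3).

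*Part 4. Bias and bandwidth.* Under the additional assumptions, Taylor's formula yields

$$\theta_h-P\xi(x)=\frac{\int K(w)\{P\xi(x+hw)-P\xi(x)\}p_s(x+hw)\,dw}{\int K(w)p_s(x+hw)\,dw}=O(h^2).$$

By (5.3), the change in the statistic is $O_P(\{h^5T(n)\}^{1/2})=o_P(1)$. The last assertion holds because $T(n)/u(n)\Rightarrow M_\beta(1)\in(0,\infty)$ by Lemma 3.3. $\square$

**REMARK 5.1.** If $0<\pi_s(C)<\infty$, the strong law for the blocks gives $S_n(1_C)/T(n)\to\pi_s(C)$ a.s. The bandwidth conditions of Theorem 5.1 can therefore be stated in terms of the observed number of visits to $C$.

**REMARK 5.2.** The observable normalization (4.14) of KT also follows. In the setting of Theorem 4.1,

$$\frac{S_n(g_h)-\mu(g_h)T(n)}{\bar\sigma(g_h)T(n)^{1/2}}\Rightarrow\mathscr N(0,1).$$

Let $C$ be small with $\pi_s(C)>0$. By Lemma 5.2, Proposition 4.1 applies with $u_n=u(n)$ and $g_n=u(n)^{-1/2}1_C$. It gives $S_n(1_C)/\pi_s(C)-T(n)=O_P(u(n)^{1/2})$. If $h^{1/2}\mu(|g_h|)\to0$, then $\mu(g_h)/\bar\sigma(g_h)\to0$, and $T(n)$ may be replaced in both places by $S_n(1_C)/\pi_s(C)$.

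## 6. An example without the tail condition

Let $X_0=0$ and $X_t=X_{t-1}+e_t$, where the $e_t$ are independent standard Cauchy variables. This walk is recurrent, and its transition density is bounded below on compact sets. It is therefore Harris recurrent, compact sets are small, and (3.1) holds with $s$ a multiple of $1_{[-1,1]}$. The measure $\pi_s$ is a multiple of Lebesgue measure.

Since $X_t/t$ is standard Cauchy,

$$\mathbf ET(n)=\sum_{t=0}^n\mathbf Es(X_t)+O(1)$$

is of exact order $\log n$. By Lemma 5.1 and its proof, $u_n$ has the same order. In view of Lemma 3.3, the chain is not positive recurrent, and (3.5) fails for every $\beta\in(0,1)$. Theorem 5.4 of KT does not apply.

Take $\xi=1_{(-\infty,z]}$, so that $P\xi(x)$ is the conditional distribution function at $z$. Take a symmetric kernel satisfying $H_1$, and let $h_n=(\log n)^{-\kappa}$ with $1/5<\kappa<1$. All the conditions of Theorem 5.1 hold, and

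$$S_n(k_{h_n})^{1/2}\{\widehat P\xi(x)-P\xi(x)\}\Rightarrow\mathscr N\Big(0,\ P\xi(x)\{1-P\xi(x)\}\int K^2(w)\,dw\Big).$$

The rate is too slow for practical use, but the limit has the same form as for a stationary series.

## APPENDIX

We state the three standard theorems cited in the proofs. None of them concerns the dependence between a sum and its clock.

**THEOREM A.1** [Ethier and Kurtz (1986), Theorem 7.1.4]. *For each $n$, let $\{D_{n,k},k\ge1\}$ be martingale differences. Let $u_n\to\infty$ and $\sigma\ge0$. Suppose that, for every $t>0$, $\mathbf E\max_{k\le u_nt}|D_{n,k}|\to0$ and $\sum_{k\le u_nt}D_{n,k}^2\to\sigma^2t$ in probability. Then the processes $t\mapsto\sum_{k\le u_nt}D_{n,k}$ converge weakly to $\sigma B$.*

**THEOREM A.2** [Jacod and Shiryaev (1987), Theorem VI.3.37]. *If nondecreasing cadlag processes starting at zero converge in finite-dimensional law to a continuous nondecreasing process, then they converge weakly in $D[0,\infty)$.*

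**THEOREM A.3** [Bingham, Goldie and Teugels (1989), Corollary 8.1.7]. *If a positive integer-valued variable $\ell_1$ satisfies* (3.5)*, then $1-\mathbf Ee^{-\lambda\ell_1}\sim1/u(1/\lambda)$ as $\lambda\downarrow0$.*
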